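# The Range and the Fibers of the Tolerance Function in Discrete Optimization Involving Generalized Addition Operations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chistyakov and Pardalos associated an invariant, the tolerance function, with the problem
$$\bigoplus_{y\in S}C(y)\to\min\quad\text{over}\quad S\in\mathcal S,$$
where $\oplus$ is a strict A-operation. We ask which functions arise in this way and how much they reveal about the costs $C$. For A-operations of multiplication (equivalently, for sums of real costs) we characterize all tolerance functions and construct costs with prescribed tolerances. The costs having a given tolerance function form a contractible set, and we find the least possible dimension of this set. For perfect matchings this dimension, taken modulo trivial changes of costs, equals the number of Petersen bricks of the graph. For A-operations of addition, in contrast, recognizing tolerance functions is NP-complete, and the set of costs with given tolerances can have the homotopy type of any finite simplicial complex.

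*MSC:* Primary 90C31; secondary 90C27, 05C70.

## 1. Introduction.

This paper studies the inverse problem of sensitivity analysis for
$$f_C(S)=\bigoplus_{y\in S}C(y)\to\min,\qquad S\in\mathcal S.\tag{1.1}$$
Here $\mathcal S$ is a collection of subsets (trajectories) of a finite set $X$, $C$ is a cost function on $X$, and $\oplus$ is a strict A-operation, such as the sum, the $p$-sum or the product. The tolerance of an element measures how far its cost may move before an optimal solution ceases to be optimal. Chistyakov and Pardalos [7] combined the upper and lower tolerances into one function $T_C$ on $X$ and proved that it does not depend on the optimal solution chosen. We ask two questions about this invariant. *Which functions on $X$ are tolerance functions? To what extent does $T_C$ determine $C$?*

The literature on tolerances proceeds from costs to tolerances. It provides formulas [17], relations between extremal upper and lower tolerances [6, 7, 10], and extensions to sets of elements [14, 15]. We know of no general results in the opposite direction. The closest precedent concerns cuts. Gomory and Hu [11] characterized the tables of minimum cut values of a network on $n$ vertices and showed that they contain at most $n-1$ different numbers. Cheng and Hu [5] allowed arbitrary values on the cuts. Hassin [12] bounded the number of distinct optimal values in a general family of problems by a rank over $GF(2)$. Recently Bérczi, Csaplár and Yamaguchi [2] studied weights for which every edge lies in both a lightest and a heaviest perfect matching; such weights have tolerance function zero.

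For operations of multiplication we answer the first question for every $\mathcal S$ (Theorem 3.3). The answer involves only the signs of the tolerances and the order of their moduli. It implies that an arbitrary objective function on $\mathcal S$ has the same tolerance function as some sum of costs. This may be viewed as a min-plus analogue of Birch's theorem on matching marginals, and for cuts it reduces to the condition of Gomory and Hu. The same theorem shows that the costs with given tolerances form a contractible set.

For the second question we introduce an integer, the defect of $\mathcal S$. Every tolerance function leaves at least that many degrees of freedom of the objective function undetermined, and the bound is attained on an open set of costs (Theorem 4.3). The defect vanishes for matroids and for the traveling salesman problem. For perfect matchings it is the number of Petersen bricks (Theorem 5.2); here we rely on deep results of Lovász [18] and of de Carvalho, Lucchesi and Murty [4].

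Operations of addition force the costs to be nonnegative. For the extended tolerance function of [7] this changes nothing if all trajectories have the same size. In general it destroys both tractability and contractibility (Theorem 6.3). We do not treat nonstrict operations, for which [7] defines no tolerance function.

Section 2 reduces strict A-operations to ordinary addition. Section 3 describes the range of the tolerance map, and Section 4 the dimensions of its fibers. Section 5 deals with perfect matchings, and Section 6 with operations of addition.

## 2. Tolerance functions in additive coordinates.

**2.1. Notation.** As in [7], we assume that $\cup\mathcal S=X\ne\varnothing$ and $\cap\mathcal S=\varnothing$. Hence the collections $\mathcal S_x=\{S\in\mathcal S:x\in S\}$ and $\mathcal S_{-x}=\mathcal S\setminus\mathcal S_x$ are nonempty. A vector $c\in\mathbb R^X$ is also regarded as the function $c(S)=\sum_{y\in S}c(y)$ on $\mathcal S$.

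Trajectories are identified with their characteristic vectors. For a nonempty $\mathcal T\subset\mathcal S$, we write $\dim\mathcal T$ for its affine dimension. A *face* of $\mathcal T$ is the vertex set of a face of its convex hull, i.e., a set $\operatorname{argmin}_{\mathcal T}c$. The set of coordinates that are not constant on $\mathcal T$ is
$$V(\mathcal T)=(\cup\mathcal T)\setminus(\cap\mathcal T).$$

**2.2. The tolerance map.** For any $g:\mathcal S\to\mathbb R$ we put
$$\tau(g)(x)=\min_{\mathcal S_{-x}}g-\min_{\mathcal S_x}g,\qquad x\in X.$$
The map $\tau:\mathbb R^X\to\mathbb R^X$ is continuous and piecewise linear. Its *fibers* are the sets $\Phi(t)=\{c\in\mathbb R^X:\tau(c)=t\}$.

Let $d=\dim\mathcal S$, and let $L$ be the space of those $c$ which are constant on $\mathcal S$, so that $\dim L=|X|-d$. Adding an element of $L$ to the costs is a trivial change, which no tolerance detects. We say that $c$ is *determined by its tolerances* if $\Phi(\tau(c))=c+L$.

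**2.3. Tolerance functions.** A strict A-operation is continuous, associative, commutative and strictly increasing in each variable. It acts either on $[0,\infty)$ with neutral element $0$ (*addition*), or on $(0,\infty)$ with a neutral element $\mathbf e$ (*multiplication*). Let $w\ominus v$ denote the solution $u$ of $u\oplus v=w$. Put $u^{-1}=-u$ for addition and $u^{-1}=\mathbf e\ominus u$ for multiplication.

Let $S^*$ be optimal in (1.1). By [7, Theorems 4.11 and 5.6], the upper tolerance of $x\in S^*$ and the extended lower tolerance of $x\notin S^*$ are
$$u(x)=\min_{\mathcal S_{-x}}f_C\ominus f_C(S^*),\qquad \bar\ell(x)=\min_{\mathcal S_x}f_C\ominus f_C(S^*).$$
The lower tolerance is $\ell(x)=\bar\ell(x)$ for multiplication and $\ell(x)=\min\{\bar\ell(x),C(x)\}$ for addition. The *tolerance function* $T_C$ equals $u$ on $S^*$ and $\ell^{-1}$ off $S^*$. The *extended tolerance function* $\overline T_C$ is defined likewise with $\bar\ell$.

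By Aczél's theorem [1, 8], there is a continuous strictly increasing function $\psi$ with $\psi(u\oplus v)=\psi(u)+\psi(v)$. Its image is an interval closed under addition, and the neutral element goes to $0$. So the image is $\mathbb R$ for multiplication and $[0,\infty)$ for addition. In the latter case we extend $\psi$ to an odd function.

**2.4. Lemma.** *Let $c=\psi\circ C$.*

(a) *For multiplication, $c$ runs over $\mathbb R^X$ and $\psi\circ T_C=\psi\circ\overline T_C=\tau(c)$.*

(b) *For addition, $c$ runs over $[0,\infty)^X$, $\psi\circ\overline T_C=\tau(c)$ and $\psi\circ T_C=\max\{\tau(c),-c\}$.*

*Proof.* We have $\psi(f_C(S))=c(S)$, $\psi(w\ominus v)=\psi(w)-\psi(v)$ and $\psi(u^{-1})=-\psi(u)$. Of the two minima in $\tau(c)(x)$, the one over the collection containing $S^*$ equals $c(S^*)$. This gives the formulas; in (b) we also use that $\tau(c)\ge0\ge-c$ on $S^*$. ∎

Thus, for every operation of multiplication our questions concern the range and the fibers of $\tau$ on $\mathbb R^X$. Sections 3–5 are written in these terms, and the empty trajectory is allowed there.

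## 3. The range of the tolerance map.

**3.1. Definition.** Fix $t\in\mathbb R^X$. A trajectory $S$ *conflicts* with $t$ at $x$ if either $t(x)>0$ and $x\notin S$, or $t(x)<0$ and $x\in S$. Let $\beta(S)$ be the largest $|t(x)|$ over all conflicts of $S$, and let $\beta(S)=0$ if there are none. For $\mathcal T\subset\mathcal S$ and $r\ge0$ we set
$$\mathcal T[r]=\{S\in\mathcal T:\beta(S)\le r\}=\bigl\{S\in\mathcal T:\{t>r\}\subset S\subset\{t\ge-r\}\bigr\},\qquad X[r]=\{|t|\le r\}.$$
We say that $\mathcal T$ *supports* $t$ if
$$\mathcal T[r]\neq\varnothing\quad\text{and}\quad V(\mathcal T[r])=X[r]\qquad\text{for all } r\ge0.\tag{3.1}$$
The function $t$ is *admissible* if $\mathcal S$ supports it.

For $x\notin X[0]$, let $\mathcal W_x$ consist of the trajectories $S$ which conflict with $t$ at $x$ and have $\beta(S)=|t(x)|$. The inclusion $V(\mathcal T[r])\subset X[r]$ holds automatically. Therefore (3.1) is equivalent to
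$$\mathcal T[0]\ne\varnothing,\qquad V(\mathcal T[0])=X[0],\qquad \mathcal T\cap\mathcal W_x\neq\varnothing\ \text{ for all }x\notin X[0].\tag{3.2}$$
In particular, if some subcollection of $\mathcal S$ supports $t$, then $t$ is admissible.

**3.2. Lemma.** *Given $g:\mathcal S\to\mathbb R$, we have $\tau(g)=t$ iff the collection $\mathcal T=\operatorname{argmin}_{\mathcal S}(g-\beta)$ supports $t$.*

*Proof.* Put $t^\pm=\max\{\pm t,0\}$. Then $\beta$ is the least function on $\mathcal S$ such that $\beta\ge t^+(x)$ on $\mathcal S_{-x}$ and $\beta\ge t^-(x)$ on $\mathcal S_x$ for all $x$. Also, $\tau(g)=t$ iff there is a number $\nu$ (necessarily $\nu=\min g$) such that
$$\min_{\mathcal S_{-x}}g=\nu+t^+(x),\qquad\min_{\mathcal S_x}g=\nu+t^-(x)\qquad\text{for all }x\in X.\tag{3.3}$$

1\. Assume (3.3). Then $g-\nu\ge\beta$. If $S$ attains one of the two minima for $x$, then $g(S)-\nu=t^\pm(x)\le\beta(S)$ with the corresponding sign. Hence $S\in\mathcal T$ and $\beta(S)=t^\pm(x)$. Applying this to both minima for every $x$, we obtain (3.2).

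2\. Assume (3.2), and put $\nu=\min(g-\beta)$. Since $g\ge\nu+\beta$, both relations in (3.3) hold with $\ge$. If $t(x)=0$, equality is attained in both by members of $\mathcal T[0]$. If $t(x)\neq0$, it is attained in one by a member of $\mathcal T[0]$, and in the other by a member of $\mathcal T\cap\mathcal W_x$. ∎

**3.3. Theorem.** *For $t\in\mathbb R^X$ the following are equivalent:*

(i) *$t$ is admissible;*

(ii) *$t=\tau(g)$ for some function $g:\mathcal S\to\mathbb R$;*

(iii) *$t=\tau(c)$ for some $c\in\mathbb R^X$.*

*If they hold, then $\Phi(t)$ is contractible. A point of $\Phi(t)$, integral if $t$ is integral, can be found by at most $2|X|$ minimizations of linear functions over the collections $\mathcal W_x$.*

*Proof.* Clearly (iii) implies (ii), and (ii) implies (i) by Lemma 3.2. Let $t$ be admissible. We construct a retraction of a contractible set onto $\Phi(t)$.

1\. Put
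$$N=\bigl\{c\in\mathbb R^X:V(\operatorname{argmin}_{\mathcal S[0]}c)=X[0]\bigr\}.$$
By admissibility $0\in N$, and $N$ is invariant under positive scalings. So $N$ is star-shaped, hence contractible. Define the *slack* of a trajectory and its minimum on $\mathcal W_x$ by
$$\sigma_c(S)=c(S)-\min_{\mathcal S[0]}c-\beta(S),\qquad\mu_x(c)=\min_{\mathcal W_x}\sigma_c\quad(x\notin X[0]).$$
The minimum of $\sigma_c$ on $\mathcal S[0]$ is zero, and every other trajectory belongs to some $\mathcal W_x$. Hence Lemma 3.2 and (3.2) give
$$\Phi(t)=\{c\in N:\mu_x(c)=0\ \text{ for all }x\notin X[0]\}.\tag{3.4}$$

2\. For $x\notin X[0]$, let $R_x$ be the continuous map that replaces $c(x)$ by $c(x)+\operatorname{sgn}(t(x))\,\mu_x(c)$ and keeps all other costs. All members of $\mathcal S[0]$ agree with the sign of $t$ at $x$. It follows that $R_x$ maps $N$ into $N$. It also follows that $R_x$ subtracts $\mu_x(c)$ from the slack of each trajectory conflicting with $t$ at $x$, and changes no other slack. In particular, $\mu_x(R_xc)=0$. By (3.4), $R_x$ fixes every point of $\Phi(t)$.

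3\. Take the nonzero values $r$ of $|t|$ in increasing order. For each $r$, list the elements $x$ with $|t(x)|=r$ and apply the maps $R_x$ along this list *twice*. Let $R:N\to N$ be the composition of all these maps.

Consider the stage corresponding to $r$. If $\beta(S)=r$, then a step $R_x$ of this stage affects the slack of $S$ only if $S\in\mathcal W_x$, and in that case it leaves the slack nonnegative. Each such $S$ lies in at least one of these $\mathcal W_x$. So after the first pass all trajectories with $\beta(S)=r$ have nonnegative slack, and this persists during the second pass.

Consequently, every step of the second pass subtracts a nonnegative number. A zero slack of a trajectory with $\beta(S)=r$ therefore remains zero. At the end of the stage we have $\mu_x=0$ for all $x$ with $|t(x)|=r$. Later stages do not affect trajectories with $\beta(S)\le r$.

By (3.4), $R$ maps $N$ into $\Phi(t)$, and it is the identity on $\Phi(t)$. Thus $\Phi(t)$ is nonempty and contractible.

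4\. The point $R(0)$ is computed in at most $2|X|$ steps. Throughout this computation $c=0$ on $X[0]$, so that $\min_{\mathcal S[0]}c=c(\{t>0\})$. Hence each step requires one minimization, over $\mathcal W_x$, and it preserves integrality if $t$ is integral. ∎

**3.4. Remark.** The collections $\mathcal S[0]$ and $\mathcal W_x$ are obtained by forcing some elements in or out of the trajectory. Also, $\|c\|_1+\|t\|_\infty$ at most doubles at each step. So, if rational costs of arbitrary signs can be minimized over $\mathcal S$ in polynomial time, then admissibility can be tested and $R(0)$ computed in polynomial time. This applies to spanning trees, to perfect matchings, and to any explicitly listed $\mathcal S$.

Lowering costs one at a time until each element lies in a tight constraint is a familiar device from first-price auctions on set systems [16]. The ordering by levels and the double pass are what turn it into a retraction.

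Theorem 3.3 also shows exactly when comparisons of extremal tolerances, such as those in [6, 10] and [7, Theorem 6.10], are valid for real costs.

**3.5. Corollary.** *Let $S^*\in\mathcal S$, and let $A,B\subset X$ be nonempty. The inequality*
$$\min_{x\in A}|\tau(c)(x)|\le\max_{y\in B}|\tau(c)(y)|$$
*holds for all $c$ with unique optimal solution $S^*$ iff there is $y\in B$ such that every trajectory differing from $S^*$ at $y$ also differs from $S^*$ somewhere in $A$.*

*Proof.* The number $|\tau(c)(x)|$ is the least value of $c(S)-c(S^*)$ over all $S$ that differ from $S^*$ at $x$. This gives sufficiency.

If the condition fails, choose for each $y\in B$ a trajectory $S_y$ that differs from $S^*$ at $y$ and nowhere in $A$. Put $g(S^*)=0$, $g(S_y)=1$, and $g=2$ elsewhere. Theorem 3.3 gives $c$ with $\tau(c)=\tau(g)$. This function is positive on $S^*$ and negative off $S^*$, so $S^*$ is the unique optimum for $c$. Its modulus is $1$ on $B$ and $2$ on $A$. ∎

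**3.6. Example.** Let $\mathcal S$ consist of all cuts of a complete graph, including the empty cut, and let $t\le0$. Then (3.1) says that each graph $\{|t|>r\}$ is a disjoint union of cliques. Equivalently,
$$|t(ik)|\ge\min\{|t(ij)|,|t(jk)|\}\quad\text{for all distinct vertices } i,j,k.$$
This is the realizability condition of Gomory and Hu [11].

## 4. Dimensions of fibers.

Each fiber is a finite union of polyhedra and is invariant under translations by $L$. The number $\dim\Phi(t)/L$ counts the degrees of freedom of the objective function that $t$ leaves undetermined.

**4.1. Definition.** Trajectories $S_0,\dots,S_k$ form a *chain of length $k$* if for each $i\ge1$ there is an element $x_i$ at which $S_0,\dots,S_{i-1}$ all agree and $S_i$ differs from them. The *height* $h$ of $\mathcal S$ is the greatest length of a chain.

The vectors $S_i-S_0$ of a chain form a triangular system with diagonal entries $\pm1$, so they are linearly independent over every field (this is the argument of Hassin [12]). Hence $h\le d$. We call
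$$\delta=d-h$$
the *defect* of $\mathcal S$. Finally, $k(t)$ denotes the number of distinct nonzero values of $|t|$.

The lower bound on dimensions rests on the following lemma.

**4.2. Lemma.** *If $\mathcal T$ supports $t$ and no proper face of $\mathcal T$ supports $t$, then $\dim\mathcal T\le h$.*

*Proof.* 1. Each $\mathcal T[r]$ is obtained by fixing some coordinates at $0$ or $1$, so it is a face of $\mathcal T$. These faces are nested and nonempty. Include all of them in a complete flag of faces
$$\mathcal F_0\subset\mathcal F_1\subset\dots\subset\mathcal F_q=\mathcal T,\qquad\dim\mathcal F_i=i.$$
Suppose that the sets $V(\mathcal F_i)$ increase strictly. Take $S_0\in\mathcal F_0$, elements $x_i\in V(\mathcal F_i)\setminus V(\mathcal F_{i-1})$, and trajectories $S_i\in\mathcal F_i$ differing from $S_0$ at $x_i$. This is a chain, and so $q\le h$.

2\. It remains to exclude an equality $V(\mathcal F_{j-1})=V(\mathcal F_j)$. Assuming it, we construct faces $\mathcal G_j\subset\dots\subset\mathcal G_q$ such that $\mathcal G_i$ is a facet of $\mathcal F_i$ and $V(\mathcal G_i)=V(\mathcal F_i)$.

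Put $\mathcal G_j=\mathcal F_{j-1}$. If $\mathcal G_i$ is constructed and $i<q$, then $\mathcal G_i$ has codimension two in $\mathcal F_{i+1}$. It therefore lies in exactly two facets of $\mathcal F_{i+1}$. One of them is $\mathcal F_i$; let $\mathcal G_{i+1}$ be the other.

A coordinate that is constant on $\mathcal G_{i+1}$ is constant on $\mathcal G_i$. By induction it is constant on $\mathcal F_i$, with the same value. Two distinct facets affinely span $\mathcal F_{i+1}$, so this coordinate is constant on $\mathcal F_{i+1}$. Thus $V(\mathcal G_{i+1})=V(\mathcal F_{i+1})$.

3\. Let $\mathcal G=\mathcal G_q$. The collection $\mathcal G\cap\mathcal F_i$ equals $\mathcal F_i$ for $i<j$ and contains $\mathcal G_i$ for $i\ge j$. In both cases it is nonempty and $V(\mathcal G\cap\mathcal F_i)=V(\mathcal F_i)$. Since $\mathcal G[r]=\mathcal G\cap\mathcal T[r]$ and each $\mathcal T[r]$ belongs to the flag, the proper face $\mathcal G$ satisfies (3.1). This is a contradiction. ∎

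**4.3. Theorem.**

(a) *For every admissible $t$,*
$$\delta\le\dim\Phi(t)/L\le d-k(t).$$

(b) *The maximum of $k(\tau(c))$ over $c\in\mathbb R^X$ equals $h$. It is attained on a nonempty open set, and there $\dim\Phi(\tau(c))/L=\delta$.*

(c) *Some cost function is determined by its tolerances iff $\delta=0$. In that case this is true of all cost functions in the open set from* (b).

*Proof.* (a) Choose $c\in\Phi(t)$ for which $\mathcal T=\operatorname{argmin}(c-\beta)$ has the fewest members. For all sufficiently small $a\in\mathbb R^X$,
$$\operatorname{argmin}_{\mathcal S}(c+a-\beta)=\operatorname{argmin}_{\mathcal T}a.$$
By Lemma 3.2 and the choice of $c$, no proper face of $\mathcal T$ supports $t$. So $\dim\mathcal T\le h$ by Lemma 4.2. Lemma 3.2 also shows that $c+a\in\Phi(t)$ whenever $a$ is small and constant on $\mathcal T$. Hence $\dim\Phi(t)\ge|X|-h$. Subtracting $\dim L=|X|-d$, we get the left inequality.

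Now let $r_1<\dots<r_k$ be the nonzero values of $|t|$, and choose $x_i$ with $|t(x_i)|=r_i$. Take any $c\in\Phi(t)$ and put $\mathcal T=\operatorname{argmin}(c-\beta)$. By (3.2) there are $S_0\in\mathcal T[0]$ and $S_i\in\mathcal T\cap\mathcal W_{x_i}$. They form a chain, and
$$c(S_i)-c(S_0)=r_i,\qquad i=1,\dots,k.$$
These equations are independent, and there are finitely many chains. So $\Phi(t)/L$ is covered by finitely many affine subspaces of dimension $d-k$. This proves the right inequality, and also that $k(t)\le h$.

(b) Take a chain $S_0,\dots,S_h$ with elements $x_1,\dots,x_h$ as in Definition 4.1. Put $g(S_i)=i$, and $g=h$ on all other trajectories. Then $|\tau(g)(x_i)|=i$. By Theorem 3.3, there is $c$ with $\tau(c)=\tau(g)$, and so $k(\tau(c))=h$. The condition $k(\tau(c))\ge h$ is open, because $\tau$ is continuous. The last assertion follows from (a).

(c) Necessity follows from (a). If $\delta=0$ and $k(t)=h$, then $\Phi(t)/L$ is finite by (a). It is connected by Theorem 3.3, so it is a single point. ∎

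**4.4. Examples.** (a) *The bases of a matroid without loops and coloops have defect zero.* If the matroid has $\kappa$ components, then $d\le|X|-\kappa$. Fix a base $S_0$. The bipartite graph on $X$ of single exchanges with $S_0$ also has $\kappa$ components. Order the $|X|-\kappa$ edges of its spanning forest so that each has an end not met earlier. The corresponding exchanges form a chain starting from $S_0$.

(b) *The Hamiltonian cycles of $K_n$, $n\ge4$, have defect zero.* The degree equations give $d\le\binom n2-n$. Start with $S_0=(1,2,\dots,n)$. For $k=2,\dots,n-2$ in turn, append:

- if $k\ge3$, the tour $(1,k+1,2,3,\dots,k,k+2,\dots,n)$, whose edge $\{1,k+1\}$ is new;
- for $i=1,\dots,n-k-1$, the tour obtained from $S_0$ by reversing the segment $i+1,\dots,i+k$, whose edge $\{i+1,i+k+1\}$ is new.

We have appended one tour for each edge outside $S_0$ other than $\{1,3\}$. All these tours contain $\{1,n\}$. Appending a tour that omits $\{1,n\}$ gives a chain of length $\binom n2-n$.

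**4.5. Remark.** Zero defect does not mean that every cost function is determined. Suppose that $\mathcal S$ has a facet on which no coordinate is constant, as happens for the spanning trees of $K_4$. A vector $c$ exposing this facet satisfies $\tau(c)=0$ and $c\notin L$.

## 5. Perfect matchings.

**5.1. Known facts.** Let $G$ be a *matching covered* graph, i.e., a connected graph in which every edge lies in a perfect matching. Suppose it has $n\ge4$ vertices and $m$ edges. Let $X$ be its edge set and $\mathcal S$ the set of its perfect matchings.

The tight cut decomposition splits $G$ into bricks and braces, and their list is unique up to edge multiplicities [18]. Let $b$ be the number of bricks. Let $p$ be the number of *Petersen bricks*, i.e., of bricks whose underlying simple graph is the Petersen graph. We use three published results.

- (M1) The linear span of $\mathcal S$ over $\mathbb R$ has dimension $m-n+2-b$ (see [9, 18]).
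- (M2) The linear span of $\mathcal S$ over $GF(2)$ has dimension $m-n+2-b-p$ (see [18]).
- (M3) There are matching covered subgraphs $K_2=G_0\subset G_1\subset\dots\subset G_q=G$ such that each $G_i$ arises from $G_{i-1}$ by adding one ear or two vertex-disjoint ears, and exactly $b+p$ steps add two ears [4]. Here an *ear* is a path of odd length that meets $G_{i-1}$ exactly in its two ends.

**5.2. Theorem.** *For the perfect matchings of $G$ we have $h=m-n+1-b-p$ and $\delta=p$. Consequently:*

(a) *the largest possible number of distinct nonzero tolerances is $m-n+1-b-p$;*

(b) *$\dim\Phi(\tau(c))/L\ge p$ for all $c$, with equality on a nonempty open set;*

(c) *some cost function is determined by its tolerances iff $G$ has no Petersen brick.*

*Proof.* 1. Every perfect matching contains exactly one edge at a given vertex. Hence, over any field, the affine dimension of $\mathcal S$ is one less than the dimension of its linear span. By (M1), $d=m-n+1-b$. A chain is affinely independent over $GF(2)$, so (M2) gives $h\le m-n+1-b-p$.

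2\. Take the sequence from (M3). Each ear raises the number of edges minus the number of vertices by one. So there are $m-n+1$ ears, and $q=m-n+1-b-p$.

Let $S_0$ consist of the edge of $G_0$ and the second, fourth, … edges of every ear. It is a perfect matching of $G$, and its part in each $G_i$ is a perfect matching of $G_i$.

For $i\ge1$, let $x_i$ be the first edge of an ear added at step $i$. Choose a perfect matching of $G_i$ containing $x_i$, and complete it by the edges of $S_0$ outside $G_i$ to a perfect matching $S_i$ of $G$. The edge $x_i$ lies neither in $S_0$ nor in $G_{i-1}$. So it lies in none of $S_0,\dots,S_{i-1}$. We have obtained a chain of length $q$, whence $h=q$ and $\delta=p$.

Assertions (a)–(c) now follow from Theorem 4.3. ∎

**5.3. Example.** The Petersen graph has six perfect matchings, and they are linearly independent over $\mathbb R$. Their costs $f_1\le\dots\le f_6$ can therefore be prescribed freely. Each edge lies in exactly two of them, say the $i$th and the $j$th, and the value of $\tau(c)$ on this edge is
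$$\min_{l\ne i,j}f_l-\min\{f_i,f_j\}.$$
No such value changes when $f_6$ is increased. This is the one degree of freedom that is always lost.

## 6. A-operations of addition.

By Lemma 2.4(b), the fibers of $\overline T_C$ and of $T_C$ for an operation of addition are, in the coordinates $c=\psi\circ C$,
$$\overline\Psi(t)=\{c\ge0:\tau(c)=t\},\qquad\Psi(t)=\bigl\{c\ge0:\max\{\tau(c),-c\}=t\bigr\}.$$

**6.1. Trajectories of equal size.** If all trajectories have the same size, then the all-ones vector $\mathbf 1$ belongs to $L$. The map $c\mapsto c+\max\{0,-\min_xc(x)\}\mathbf 1$ retracts $\Phi(t)$ onto $\overline\Psi(t)$, and the two sets have the same image modulo $L$. Hence Theorems 3.3, 4.3 and 5.2 hold for $\overline T_C$. Adding a large multiple of $\mathbf 1$ shows, moreover, that every admissible $t$ equals $\psi\circ T_C$ for some $C>0$.

Without this assumption the situation is entirely different. As in [7], a collection consists of *nonembedded* sets if none of its members contains another.

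**6.2. Lemma.** *Let $\mathcal A,\mathcal B_1,\dots,\mathcal B_q$ be nonempty collections of nonempty subsets of a finite set $U$, each consisting of nonembedded sets. Suppose that every member of $\mathcal A$ has at least two elements and is contained in no member of any $\mathcal B_j$. Put*
$$\Omega=\Bigl\{w\in(0,1)^U:\ w(A)\ge1\ \text{ for all }A\in\mathcal A,\quad\min_{B\in\mathcal B_j}w(B)<1\ \text{ for all }j\Bigr\}.$$
*Then one can construct in polynomial time a collection $\mathcal S$ of nonembedded trajectories and a function $t:X\to\{-1,1,2\}$ such that $\Psi(t)=\overline\Psi(t)$ and this set is homeomorphic to $\Omega\times[0,\infty)$.*

*Proof.* 1. For each $\xi\in U$, append the collection $\{\{\xi\}\}$ to the list of the $\mathcal B_j$. This changes neither $\Omega$ nor the hypotheses. Take a new element $z_j$ for each $j$, and put
$$Y=U\cup\{z_j\}_j,\qquad\mathcal H=\mathcal A\cup\{B\cup\{z_j\}:B\in\mathcal B_j,\ j\text{ arbitrary}\}.$$
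The members of $\mathcal H$ are nonembedded and cover $Y$. Let
$$W=\Bigl\{w\in(0,\infty)^Y:\min_{H\in\mathcal H,\ H\ni y}w(H)=1\ \text{ for all }y\in Y\Bigr\}.$$

If $w\in W$, then $w(H)\ge1$ for all $H\in\mathcal H$, and $w(z_j)=1-\min_{B\in\mathcal B_j}w(B)>0$. Hence $w|_U\in\Omega$.

Conversely, extend $w\in\Omega$ to $Y$ by the same formula for $w(z_j)$. Then all members of $\mathcal H$ have weight at least $1$. Each $z_j$ lies in a member of weight exactly $1$. So does each $\xi\in U$, owing to the appended collections. Thus $W$ is homeomorphic to $\Omega$.

2\. Let $Y'=\{y':y\in Y\}$ be a disjoint copy of $Y$, let $a$ be one more element, and put $X=Y\cup Y'\cup\{a\}$. The trajectories are
$$S^*=Y'\cup\{a\},\qquad Y'\cup H\quad(H\in\mathcal H),\qquad(S^*\setminus\{y'\})\cup\{y\}\quad(y\in Y).$$
They are nonembedded, their union is $X$, and their intersection is empty. Put $t(a)=1$, and $t(y)=-1$, $t(y')=2$ for $y\in Y$.

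3\. Let $c$ belong to $\Psi(t)$ or to $\overline\Psi(t)$. In either case $\tau(c)=t>0$ on $S^*$ and $\tau(c)<0$ on $Y$, so $S^*$ is the unique optimal solution. Only one trajectory omits $y'$, and hence
$$c(y)-c(y')=2\qquad(y\in Y).\tag{6.1}$$
Therefore $-c(y)\le-2$, so that $\max\{\tau(c)(y),-c(y)\}=-1$ iff $\tau(c)(y)=-1$. This proves that $\Psi(t)=\overline\Psi(t)$. Given (6.1), the equalities $\tau(c)(y)=-1$ mean that
$$\min_{H\ni y}c(H)=c(a)+1\qquad(y\in Y).\tag{6.2}$$
Conversely, (6.1) and (6.2) imply $\tau(c)=t$. So the fiber consists of the vectors
$$c(a)=\lambda-1,\qquad c(y)=\lambda w(y),\qquad c(y')=\lambda w(y)-2,$$
where $w\in W$ and $\lambda\ge2/\min_yw(y)$. (The condition $c(a)\geq0$ then holds, since $w\le1$.) The map $c\mapsto(w,\ \lambda-2/\min_y w(y))$ is the required homeomorphism. ∎

**6.3. Theorem.** *The following hold both for $\Psi$ and for $\overline\Psi$.*

(a) *Given a list of trajectories and a rational function $t$ on $X$, it is NP-complete to decide whether the fiber over $t$ is nonempty.*

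(b) *Every nonempty finite simplicial complex is homotopy equivalent to a fiber, for suitable $\mathcal S$ and $t$.*

*Both assertions remain true if the trajectories are required to be nonembedded and $t$ to take values in $\{-1,1,2\}$.*

*Proof.* (a) Guess the trajectories attaining the minima in $\tau(c)$ and, for $\Psi$, the term attaining each maximum. The conditions on $c$ then form a linear program, so the problem is in NP.

We reduce from satisfiability. Given a formula in conjunctive normal form, let $U$ consist of all literals and two further elements $e_1,e_2$. Let $\mathcal A$ consist of $\{e_1,e_2\}$ and all pairs of complementary literals. For each clause $\gamma$ and each $i\in\{1,2\}$, take the collection
$$\mathcal B_{\gamma,i}=\{\{\xi,e_i\}:\xi\in\gamma\}.$$

If $w\in\Omega$, then $w(e_i)\ge1/2$ for some $i$. So each clause contains a literal of weight less than $1/2$. No two such literals are complementary, and hence the formula is satisfiable.

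Conversely, given a satisfying assignment, give weight $1/4$ to the true literals, $3/4$ to the false ones, and $1/2$ to $e_1$ and $e_2$. This is a point of $\Omega$. It remains to apply Lemma 6.2.

(b) Let $K$ be a complex whose faces are subsets of $\{1,\dots,n\}$, where $n\ge2$. Let $U$ be the disjoint union of $D=\{v_1,\dots,v_n\}$ and $E=\{e_1,\dots,e_n\}$, and put $\mathcal A=\{D,E\}$. For each nonface $I$ of $K$ and each $k\in\{1,\dots,n\}$, take the collection
$$\mathcal B_{I,k}=\bigl\{\{v_i\}\cup(E\setminus\{e_k\}):i\in I\bigr\}.$$
The hypotheses of Lemma 6.2 hold, so it suffices to show that $\Omega$ is homotopy equivalent to $K$.

On the convex set $\Omega_0=\{w\in(0,1)^U:w(D)\ge1,\ w(E)\ge1\}$, consider the concave function
$$\theta(w)=1-\max_kw(E\setminus\{e_k\}).$$
Averaging over $k$ gives $\theta\le1/n$. A point $w\in\Omega_0$ belongs to $\Omega$ iff the set $\{i:w(v_i)\ge\theta(w)\}$ contains no nonface, i.e., is a face of $K$. Hence $\Omega$ is the union, over the maximal faces $F$ of $K$, of the convex, relatively open sets
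$$\Omega_F=\{w\in\Omega_0:w(v_i)<\theta(w)\ \text{ for all }i\notin F\}.$$

Clearly $\Omega_F\cap\Omega_{F'}=\Omega_{F\cap F'}$. The set $\Omega_\varnothing$ is empty, because $w(D)\ge1$ and $\theta\le1/n$. If $F\ne\varnothing$, then $\Omega_F$ contains the point with $w(e_k)=1/n$ for all $k$, $w(v_i)=1-1/(2n)$ for $i\in F$, and $w(v_i)=1/(2n)$ for $i\notin F$.

So our cover of $\Omega$ has the same nerve as the cover of $K$ by its maximal faces. In both covers all nonempty intersections are contractible. By the nerve theorem, for open covers [13, Corollary 4G.3] and for covers by subcomplexes [3, Theorem 10.6], both $\Omega$ and $K$ are homotopy equivalent to this nerve. ∎

**6.4. Remark.** The function $t$ in Lemma 6.2 is always admissible. So for operations of multiplication each of the above fibers is nonempty and contractible, and a point of it can be found in polynomial time. The difference between the two kinds of strict A-operations is caused solely by the constraint $c\ge0$. If strictly positive costs are required, as in [7, Convention 6.6], then $[0,\infty)$ is replaced by $(0,\infty)$ in Lemma 6.2, and Theorem 6.3 is unchanged.
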